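# Sharp Log-Sobolev Constants along SGLD and Time-Independent Generalization Bounds without Additive Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient Langevin dynamics (SGLD) on smooth non-convex losses whose Gibbs distribution satisfies a logarithmic Sobolev inequality (LSI). For step sizes of order $1/d$, up to logarithms and problem constants, we prove that the iterates satisfy an LSI uniformly in time. From a Gaussian initialization at distance $O(\sqrt d)$, their worst-case constant is $d^{\kappa+o(1)}$, where $\kappa$ is the condition number of the Gibbs distribution. The upper and lower bounds have the same exponent.

Despite this loss, the Kullback–Leibler divergence to the law of SGLD contracts by a constant factor over every window of $O(\log d)$ relaxation times, with no additive error. This gives a time-independent mutual information bound that involves only the gradient variance near the end of training. It also gives an $O(1/n)$ generalization bound for every batch size. We show that the logarithm is necessary and that the step size must decrease with $d$.

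## 1 Introduction

SGLD [28] is a standard model for studying the generalization of noisy non-convex training. The basic information-theoretic and stability bounds [20, 21] charge every iteration for the information it extracts from the data, so they diverge with the training time. One expects instead that the noise erases old information and that only recent iterations matter.

Futami and Fujisawa [11] pursued this idea through the time evolution of the Kullback–Leibler (KL) divergence between runs on two datasets. They used the LSI of the Gibbs distribution to obtain a contraction. However, the divergence is measured against the law of a second run, which is not stationary, and replacing that law by the Gibbs distribution leaves an additive constant. This constant depends on the dimension and remains even if the gradients do not depend on the data. They discuss its removal in their Section 3.4 and achieve it for the diffusion with strongly convex or regularized bounded losses.

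The usual remedy is an LSI for the iterates themselves, uniform in time. The same property is needed in differential privacy [8] and propagation of chaos [18], and Vempala and Wibisono [26] assumed it for the stationary law of the discretized algorithm. Existing proofs impose geometric conditions on the loss [9, 15, 18, 31], and their constants are not controlled by that of the Gibbs distribution.

We determine what the constant $c_{\mathrm{LS}}$ of the Gibbs distribution implies for a smooth loss.

- **The iterates inherit an LSI, with a loss whose exponent is exactly the condition number.** Their constant is $O_\kappa(d^{\kappa})$ at all times (Theorem 2) and can be $d^{\kappa-o(1)}$ (Theorem 3).
- **Information is erased much faster than that constant suggests.** The memory time of SGLD at inverse temperature $\beta$ is $O(\beta c_{\mathrm{LS}}\log(\kappa d))$, with no discretization bias (Theorem 1). For small step sizes, this removes the additive constant of [11] for general non-convex losses (Corollaries 1 and 2).

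Both upper bounds follow from hypercontractivity of the joint law of two non-stationary iterates.

## 2 Preliminaries

### 2.1 Problem settings and stochastic gradient Langevin dynamics

Let $S=(Z_1,\dots,Z_n)\sim\mu^n$, and let $f(w,z)$ be a differentiable training loss with $w\in\mathbb R^d$. Write $F_\mu$, $F_S$ and $F(\cdot,B)$ for its averages over $\mu$, over $S$, and over a mini-batch $B$ of size $k$. SGLD is the recursion

$$W_{t+1}=W_t-\eta\nabla F(W_t,B_t)+\sqrt{2\eta/\beta}\,\xi_t, \tag{1}$$

with independent uniform mini-batches $B_t$ and independent standard Gaussian vectors $\xi_t$.

More generally, we call (1) *SGLD for $F$* whenever the $B_t$ are i.i.d. and $\mathbb E\nabla F(w,B_t)=\nabla F(w)$. This includes $F=F_S$ with mini-batches and $F=F_\mu$ with exact gradients. We denote the law of $W_t$ by $\gamma_t$.

For a probability measure $\nu$, let $c(\nu)$ be the least constant such that

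$$\mathrm{Ent}_\nu(\phi)\le c(\nu)\int\frac{\|\nabla\phi\|^2}{\phi}\,\mathrm d\nu\qquad\text{for all smooth }\phi>0 .$$

Thus $c(\mathcal N(w,s^2\mathbf I_d))=s^2/2$. The LSI implies the Poincaré inequality $\mathrm{Var}_\nu(\varphi)\le 2c(\nu)\int\|\nabla\varphi\|^2\mathrm d\nu$.

**Assumption 1 (Smoothness).** Each $\nabla F(\cdot,B)$ is $M$-Lipschitz.

**Assumption 2 (LSI).** The Gibbs distribution $\pi\propto e^{-\beta F}$ satisfies $c(\pi)\le c_{\mathrm{LS}}$.

**Assumption 3 (Gradient noise).** $\|\nabla F(w,B)-\nabla F(w)\|\le G$ for all $w$ and $B$.

**Assumption 4 (Initial distribution).** $W_0\sim\mathcal N(w_0,s^2\mathbf I_d)$, independently of the data.

The constant $G$ enters Theorems 1 and 2 only through the step size. Corollary 1 needs no bound on the mini-batch noise.

### 2.2 Expected generalization error and its bounds

Let $l$ be an evaluation loss such that $l(w,Z)$ is $\sigma_g^2$-sub-Gaussian for every $w$. Let $L_\mu$ and $L_S$ be its population and empirical risks, and put $\mathrm{gen}=\mathbb E[L_\mu(W_T)-L_S(W_T)]$. Xu and Raginsky [29] and Bu et al. [4] proved, respectively,

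$$|\mathrm{gen}|\le\sqrt{\frac{2\sigma_g^2}{n}I(W_T;S)},\qquad |\mathrm{gen}|\le\frac1n\sum_{i=1}^n\sqrt{2\sigma_g^2I(W_T;Z_i)}. \tag{2}$$

For smooth dissipative losses, the bound of [11, Theorem 4] has the form

$$I(W_T;S)\le c_1\Big(1\wedge\frac{\eta T}{4\beta c_{\mathrm{LS}}}\Big)(V_\nabla+c_2). \tag{3}$$

Here $V_\nabla$ measures how much the gradients depend on the data, and $c_2$ is the additive constant discussed above.

## 3 Time-independent generalization bounds without additive terms

### 3.1 Main result

Let $\bar w$ be the mean of $\pi$. Define the condition number $\kappa$, and fix an effective dimension $D$, by

$$\kappa=1\vee2\beta Mc_{\mathrm{LS}},\qquad D\ge d+\frac{\mathbb E\|W_0-\bar w\|^2}{2c_{\mathrm{LS}}}.$$

For a sufficiently large universal constant $C_0$, set

$$H=C_0\kappa^3D,\qquad h=\frac{\eta}{2\beta c_{\mathrm{LS}}},\qquad g=\beta G\sqrt{2c_{\mathrm{LS}}},\qquad N=\Big\lceil\frac{\log H}{2h}\Big\rceil .$$

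Our step size condition is

$$h\le\frac1{(H+C_0g^4)\log H}. \tag{4}$$

It does not involve the number of iterations or a target accuracy. Under (4), the *memory time* $\tau=\eta N$ is at most $2\beta c_{\mathrm{LS}}\log H$.

**Theorem 1.** *Suppose that Assumptions 1–4 and (4) hold, and let $Q$ be the transition kernel of (1). Let $(\widetilde W_t)$ be any Markov chain with kernels $\widetilde Q_t$, laws $\rho_t$, and $\rho_0=\gamma_0$. Put $\Delta_t=\mathbb E\,\mathrm{KL}\big(\widetilde Q_t(\widetilde W_t,\cdot)\,|\,Q(\widetilde W_t,\cdot)\big)$. Then, for all $t$ and $T$,*

$$\mathrm{KL}(\rho_{t+N}|\gamma_{t+N})\le\frac13\mathrm{KL}(\rho_t|\gamma_t)+\frac43\sum_{j=t}^{t+N-1}\Delta_j, \tag{5}$$

$$\mathrm{KL}(\rho_T|\gamma_T)\le\frac43\sum_{t=0}^{T-1}3^{-\lfloor(T-1-t)/N\rfloor}\Delta_t\le2(T\wedge N)\sup_t\Delta_t . \tag{6}$$

The theorem assumes nothing about the perturbed chain. We may therefore place all assumptions on the population risk.

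**Corollary 1.** *Suppose that SGLD for $F_\mu$ with exact gradients satisfies Assumptions 1–4 and (4), with $G=0$. Run (1) on $S$ with any batch size, and put*

$$V_t=\mathbb E\|\nabla F(W_t,B_t)-\nabla F_\mu(W_t)\|^2,\qquad V_\nabla=\sup_tV_t .$$

*Then, for every $T$,*

$$I(W_T;S)\le\frac{\beta\eta}3\sum_{t=0}^{T-1}3^{-\lfloor(T-1-t)/N\rfloor}V_t,\qquad |\mathrm{gen}|\le\sqrt{\frac{\sigma_g^2\beta\,(\eta T\wedge\tau)\,V_\nabla}{n}} .$$

Under the assumptions of [11], the population Gibbs distribution satisfies an LSI [22] and $V_\nabla$ is finite. Hence, for step sizes that also satisfy (4), Corollary 1 gives a bound of the form (3) with $c_2=0$.

**Corollary 2.** *Suppose that $\|\nabla f(w,z)-\nabla f(w,z')\|\le G$ for all $w,z,z'$. Suppose also that Assumptions 1–4 and (4) hold for every $F_S$, with common constants. Then, for every batch size, every $T$, and all $S,S'$ differing in one example,*

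$$\mathrm{KL}(P_{W_T|S}|P_{W_T|S'})\le\frac{12\beta G^2(\eta T\wedge\tau)}{n^2},\qquad|\mathrm{gen}|\le\frac{5\sigma_gG\sqrt{\beta(\eta T\wedge\tau)}}{n}.$$

For the Gibbs distributions themselves, the LSI gives $\mathrm{KL}(\pi_S|\pi_{S'})\le c_{\mathrm{LS}}\beta^2G^2/n^2$. Thus every iterate satisfies the same stability bound up to a factor $O(\log H)$. Both corollaries are proved in Appendix B.

### 3.2 Proof of Theorem 1

Let $\gamma_{t,t+N}$ be the law of $(W_t,W_{t+N})$, and let $\varrho$ be its density with respect to $\gamma_t\otimes\gamma_{t+N}$. The main estimate is the following.

**Lemma 1.** *Under the assumptions of Theorem 1, $\|\varrho-1\|_{L^4(\gamma_t\otimes\gamma_{t+N})}\le1/3$ for every $t$.*

Only constant accuracy is required here, which leaves room for discretization error. The next lemma turns this estimate into an inequality with no error term.

**Lemma 2.** *Under the same assumptions, every law $\lambda$ on $\mathbb R^d\times\mathbb R^d$ with marginals $\lambda_1,\lambda_2$ satisfies*

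$$\mathrm{KL}(\lambda_1|\gamma_t)+\mathrm{KL}(\lambda_2|\gamma_{t+N})\le\tfrac43\mathrm{KL}(\lambda|\gamma_{t,t+N}).$$

*Proof.* Ricard and Xu [23] proved that $(\mathbb EA)^2+(p-1)\|A-\mathbb EA\|_p^2\le\|A\|_p^2$ for $1<p\le2$. Let $A$ be a bounded function of $W_t$, and $A'$ a bounded function of $W_{t+N}$. Their covariance is the integral of $(\varrho-1)(A-\mathbb EA)(A'-\mathbb EA')$ under the product measure. Apply Hölder's inequality and Lemma 1, followed by Cauchy–Schwarz and the cited inequality with $p=4/3$:

$$\mathbb E[AA']\le\mathbb EA\,\mathbb EA'+\tfrac13\|A-\mathbb EA\|_{4/3}\|A'-\mathbb EA'\|_{4/3}\le\|A\|_{4/3}\|A'\|_{4/3}.$$

Take $A=e^{3\phi(W_t)/4}$ and $A'=e^{3\psi(W_{t+N})/4}$ with $\phi,\psi$ bounded. The Donsker–Varadhan formula gives

$$\tfrac34\big(\lambda_1(\phi)-\log\gamma_t(e^\phi)\big)+\tfrac34\big(\lambda_2(\psi)-\log\gamma_{t+N}(e^\psi)\big)\le\mathrm{KL}(\lambda|\gamma_{t,t+N}).$$

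Now take the supremum over $\phi$ and $\psi$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the law $\lambda$ of $(\widetilde W_t,\widetilde W_{t+N})$. By data processing and the chain rule,

$$\mathrm{KL}(\lambda|\gamma_{t,t+N})\le\mathrm{KL}(\rho_t|\gamma_t)+\sum_{j=t}^{t+N-1}\Delta_j .$$

This proves (5). To obtain (6), iterate (5) backwards from $T$ and use the chain rule on the remaining initial block. ∎

### 3.3 Proof outline of Lemma 1

Put $X_t=(W_t-\bar w)/\sqrt{2c_{\mathrm{LS}}}$ and $V(x)=\beta F(\bar w+\sqrt{2c_{\mathrm{LS}}}\,x)$. Then $X_t$ is SGLD for $V$ with step size $h$, inverse temperature $1$, smoothness $\kappa$, and noise bound $g$. Its Gibbs distribution is centered and has LSI constant at most $1/2$. We keep the symbols $Q,\gamma_t,\pi$ in these units. Condition (4) implies

$$2\kappa h\le\log2,\qquad hg^2\le1,\qquad \tfrac12\log H\le Nh\le\log H. \tag{7}$$

Forward and reverse hypercontractivity show that, at time $Nh$, the diffusion started from $x$ is close to $\pi$ in Rényi divergence in both directions. A Girsanov estimate transfers this to $Q^N(x,\cdot)$, with an error that is a small multiple of $1+\|x\|^2/(\kappa D)$. The same estimate yields a time-uniform exponential moment for this quantity. We can then integrate over two independent starting points drawn from $\gamma_t$. Appendix A gives the complete proof.

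### 3.4 Additional discussion on the memory time

The logarithm in $\tau$ cannot be removed from the information bound, even for well-conditioned problems.

**Proposition 1.** *For every $n$ and all large $d$, there is a learning problem whose population risk satisfies Assumptions 1–4 with $\beta=s=1$, $c_{\mathrm{LS}}\le1$, $\kappa\le2$ and $D=4d$, and which has the following property. With full batches and any sufficiently small $\eta$, some $T$ satisfies*

$$I(W_T;S)\ge\tfrac1{72}V_\nabla\log d>0 .$$

The proof is in Appendix C.4.

## 4 The log-Sobolev constant of the iterates

### 4.1 A time-independent upper bound

**Theorem 2.** *Under Assumptions 1–4 and (4),*

$$\sup_T c(\gamma_T)\le(s^2+6c_{\mathrm{LS}})\,(C_0\kappa^3D)^{\kappa}.$$

*The stationary law of SGLD exists and satisfies the same bound.*

*Proof.* We use the units of Section 3.3. The law $Q(x,\cdot)$ is the convolution of $\mathcal N(0,2h\mathbf I_d)$ with a law supported in a ball of radius $hg$. As in [3], the Hessian of its negative log-density is at least $\frac1{2h}-\frac{g^2}4\ge\frac1{4h}$. The Bakry–Émery criterion gives $c(Q(x,\cdot))\le2h$.

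Smoothness gives $\|\nabla Q\phi\|\le(1+\kappa h)Q\|\nabla\phi\|$. Moreover, for any $\nu$,

$$\mathrm{Ent}_{\nu Q}(\phi)=\int\mathrm{Ent}_{Q(x,\cdot)}(\phi)\,\mathrm d\nu(x)+\mathrm{Ent}_\nu(Q\phi). \tag{8}$$

By Cauchy–Schwarz, $c(\nu Q)\le2h+(1+\kappa h)^2c(\nu)$. Therefore, for $j\le N$,

$$c(\nu Q^j)\le(1+\kappa h)^{2j}\big(c(\nu)+\kappa^{-1}\big)\le2H^\kappa\big(c(\nu)+1\big). \tag{9}$$

Taking $\nu=\gamma_0$ handles $T\le N$.

Let $T>N$, and let $\phi>0$ satisfy $\gamma_T(\phi)=1$. Apply Lemma 2 to $\lambda=\phi(y)\gamma_{T-N,T}(\mathrm dx,\mathrm dy)$. The divergences of $\lambda$ and of its second marginal both equal $\mathrm{Ent}_{\gamma_T}(\phi)$, so

$$\mathrm{Ent}_{\gamma_{T-N}}(Q^N\phi)\le\tfrac13\mathrm{Ent}_{\gamma_T}(\phi).$$

Use (8) with $Q^N$ in place of $Q$, and bound its first term by (9) with $\nu=\delta_x$. This yields $c(\gamma_T)\le3H^\kappa$. Returning to the original units multiplies LSI constants by $2c_{\mathrm{LS}}$ and gives the stated bound.

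The chain is Feller, has positive transition densities, and has uniformly bounded moments by (17) below. It therefore converges to a unique stationary law. The LSI passes to the limit. ∎

### 4.2 The exponent is optimal

**Theorem 3.** *Fix $\kappa>1$ and $\varepsilon>0$. For all large $d$, there is a smooth $F$ on $\mathbb R^d$ with $\nabla F(w)\cdot w\ge\|w\|^2/2$ that satisfies Assumptions 1–4 with*

$$\beta=s=1,\qquad G=0,\qquad c_{\mathrm{LS}}\le1,\qquad 2Mc_{\mathrm{LS}}\le\kappa,\qquad D=4d,$$

*and such that, for all sufficiently small $\eta$,*

$$\sup_Tc(\gamma_T)\ge d^{\kappa-\varepsilon}.$$

*Proof sketch.* The complete proof is in Appendices C.1–C.3. One coordinate relaxes as $\sqrt d\,e^{-r}$ and acts as a clock for a time close to $\frac12\log d$. During this time the process is far in the tail of $\pi$, where the potential can be modified with almost no effect on $c(\pi)$.

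We use this freedom to stretch the law at a rate close to $\kappa$. The resulting filament has length close to $d^{\kappa/2}$, and we keep it in a small region by winding it into a solenoid. Position along the filament is a test function that gives a Poincaré constant close to $d^\kappa$. ∎

A dimension-dependent restriction on the step size is also necessary in Theorem 2.

**Proposition 2.** *There are universal constants $M,C,c>0$ with the following property. For large $d$ and $C\sqrt{(\log d)/d}\le\eta\le c$, there is an $M$-smooth dissipative $F$ satisfying Assumptions 1–4 with $\beta=1$, $G=0$, $c_{\mathrm{LS}}=1$ and $D=4d$, for which*

$$c(\gamma_T)\ge e^{c\eta^2d}$$

*for all large $T$. The same lower bound holds for the stationary law.*

The proof is in Appendix C.5.

## 5 Related studies and discussion

**Generalization bounds for SGLD.** Table 1 compares the dependence on $T$, $\eta$ and $n$. Zhu et al. [30] also obtain a time-uniform $O(1/n)$ bound under dissipativity, with constants from drift and minorization conditions. Corollary 2 instead depends on the LSI constant of the given problem, and only logarithmically on $D$. Harel et al. [14], refined in [16], need no functional inequality for the diffusion. Their bound depends on the temperature and the initial loss rather than on the gradient variance, so it is incomparable with ours.

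*Table 1: Generalization bounds. Conditions on the evaluation loss and other problem constants are suppressed.*

| Study | Assumptions | Bound |
|---|---|---|
| Pensia et al. [21] | Lipschitz | $\sqrt{\eta T/n}$ |
| Mou et al. [20] | Lipschitz | $\sqrt{\eta T}/n$ |
| Farghly and Rebeschini [10] | Smooth, dissipative | $(\eta T\wedge1)(\eta^{-1/2}/n+\eta^{1/2})$ |
| Futami and Fujisawa [11] | Smooth, dissipative | $\sqrt{(\eta T\wedge1)(V_\nabla+c_2)/n}$ |
| Corollary 1 | Smooth $F_\mu$, population LSI, (4) | $\sqrt{(\eta T\wedge\tau)V_\nabla/n}$ |
| Corollary 2 | Smooth, LSI, bounded sensitivity, (4) | $\sqrt{\eta T\wedge\tau}/n$ |

**LSI along the dynamics.** Time-uniform inequalities are known for bounded perturbations of quadratics [15] and for drifts that are contractive at large distances [18, 31]. The closest work is by Dadi and Cevher [9]. Under dissipativity they obtain a uniform LSI for the iterates, with a constant exponential in $d$. Under an LSI for the Gibbs distribution alone, their KL bound retains additive terms. Theorem 2 and Proposition 2 also address the assumption of [26]: the stationary law inherits an LSI at small step sizes, but its constant can be exponential in $d$ at dimension-free ones.

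**Origins of the techniques.** Passing from a bounded operator norm to exact hypercontractivity goes back to Glimm [13]; we use the convexity inequality of [23] for this step. The entropy duality in Lemma 2 is that of [5]. Deriving an LSI for a mixture from divergences between its components is in the spirit of [6], where those divergences are uniformly bounded. Our Rényi discretization follows [7, 12], and the mini-batch estimate in Corollary 2 follows the idea of [20]. Lemma 3 is a quantitative perturbation result of the kind in [1]. The geometry in Theorem 3 is modeled on Smale's solenoid [24].

## 6 Limitations and future work

The constant $c_{\mathrm{LS}}$ can itself be exponentially large, and our bounds are useful when it is moderate. Condition (4) is more restrictive than the step size condition of [11]. It allows steps of order $1/d$, while Proposition 2 rules out steps much larger than $d^{-1/2}$, up to logarithms. The intermediate range is not settled here. Theorem 2 and Corollary 2 assume bounded gradient noise. Finally, our lower bounds identify the exponent of $D$, but not the best dependence on $\kappa$ in the prefactor.

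## A Proof of Lemma 1

We use the units of Section 3.3. In this appendix, $C$ and $c$ denote positive universal constants that do not depend on $C_0$.

### A.1 Standard facts

Let $\mathrm R_q$ be the Rényi divergence, and put $\bar{\mathrm R}_q(\nu,\nu')=\mathrm R_q(\nu|\nu')\vee\mathrm R_q(\nu'|\nu)$. The divergence is nondecreasing in $q$, obeys data processing, and is convex in its second argument [25]. For chains with a common starting point, uniform bounds on one-step divergences add. For $q\ge2$, the weak triangle inequality [17] gives

$$\bar{\mathrm R}_q(\nu,\nu'')\le\tfrac32\big(\bar{\mathrm R}_{2q}(\nu,\nu')+\bar{\mathrm R}_{2q}(\nu',\nu'')\big). \tag{10}$$

Let $P_r$ be the semigroup of $\mathrm dY_r=-\nabla V(Y_r)\mathrm dr+\sqrt2\,\mathrm d\mathsf B_r$. Since $c(\pi)\le1/2$, it is hypercontractive and reverse hypercontractive [2, Section 5.2; 19]. That is, for $u>0$ and $q-1=e^{2r}(p-1)$,

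$$\|P_ru\|_{L^q(\pi)}\le\|u\|_{L^p(\pi)}\ \text{ if }p>1,\qquad \|P_ru\|_{L^q(\pi)}\ge\|u\|_{L^p(\pi)}\ \text{ if }p<1 .$$

Put $\Phi(x)=d+\|x\|^2$. The Poincaré inequality gives $\int\|x-x'\|^2\mathrm d\pi(x')\le\Phi(x)$. Since $\int\nabla V\,\mathrm d\pi=0$, it follows that $\|\nabla V(x)\|\le\kappa\sqrt{\Phi(x)}$. Finally, averaging Herbst's bound $\int e^{\theta\cdot x}\mathrm d\pi\le e^{\|\theta\|^2/2}$ over $\theta\sim\mathcal N(0,\mathbf I_d/2)$ gives $\int e^{\|x\|^2/4}\mathrm d\pi\le2^{d/2}$.

### A.2 Estimates for the diffusion

**Regularization.** Start $Y$ from $x$. The process $Y_r-(1-\kappa r)(x-x')$ starts from $x'$ and agrees with $Y$ at time $1/\kappa$. It solves the Langevin equation with an extra drift of norm at most $2\kappa\|x-x'\|$. Girsanov's theorem gives

$$\mathrm R_2\big(P_{1/\kappa}(x,\cdot)|P_{1/\kappa}(x',\cdot)\big)\le2\kappa\|x-x'\|^2,$$

a form of Wang's Harnack inequality [27]. Averaging over $x'\sim\pi$ and using data processing, we obtain

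$$\mathrm R_2(P_r(x,\cdot)|\pi)\le2\kappa\Phi(x)\qquad(r\ge1/\kappa). \tag{11}$$

**Moments.** For all $r\ge0$ and $0\le\lambda\le c$,

$$\mathbb E_xe^{\lambda\|Y_r\|^2}\le e^{C\lambda\kappa\Phi(x)}. \tag{12}$$

By Jensen's inequality it suffices to treat $\lambda=c$. For $r\ge1/\kappa$, use Cauchy–Schwarz, (11), and the exponential moment of $\pi$. For $r\le1/\kappa$, Grönwall's lemma gives

$$\|Y_r\|\le e\big(\|x\|+\sqrt d+\sqrt2\sup_{u\le1}\|\mathsf B_u\|\big).$$

The reflection principle, applied to each coordinate, gives $\mathbb E\exp(\lambda\sup_{u\le1}\|\mathsf B_u\|^2)\le e^{C\lambda d}$ for $\lambda\le c$. This proves (12).

**Convergence in both directions.** Let $\nu=P_1(x,\cdot)$, $u=\mathrm d\nu/\mathrm d\pi$, and $\delta=e^{-2(Nh-1)}\le e^2/H$. By reversibility, $P_{Nh}(x,\cdot)$ has density $v=P_{Nh-1}u$. Take $q=16$, and assume that $C_0$ is large enough that $q\delta\le1/2$.

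With $p=1+(q-1)\delta$, hypercontractivity gives

$$\mathrm R_q(v\pi|\pi)=\tfrac q{q-1}\log\|v\|_q\le\tfrac q{q-1}\tfrac{p-1}p\mathrm R_p(\nu|\pi)\le q\delta\,\mathrm R_2(\nu|\pi).$$

With $p=1-q\delta$, reverse hypercontractivity gives

$$\mathrm R_q(\pi|v\pi)=-\log\|v\|_{1-q}\le\tfrac{1-p}p\mathrm R_p(\nu|\pi)\le2q\delta\,\mathrm R_2(\nu|\pi).$$

Together with (11), these yield

$$\bar{\mathrm R}_{16}(P_{Nh}(x,\cdot),\pi)\le C\kappa\Phi(x)/H. \tag{13}$$

### A.3 Comparison with SGLD

Let $\bar Q$ be the kernel with exact gradients, and let $j\le N$.

**Discretization.** The diffusion and the interpolated $\bar Q$-chain have drifts of linear growth, so their path laws on $[0,jh]$ are equivalent. Under the diffusion law, the density of the interpolated chain is $\mathcal Z=\exp(\mathcal M-\langle\mathcal M\rangle/2)$, where

$$\langle\mathcal M\rangle=\frac12\int_0^{jh}\|\nabla V(Y_r)-\nabla V(Y_{h\lfloor r/h\rfloor})\|^2\mathrm dr .$$

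For $\lambda\in\{32,-31\}$, Cauchy–Schwarz and the exponential supermartingale of $2\lambda\mathcal M$ give

$$\mathbb E\mathcal Z^\lambda\le\big(\mathbb Ee^{(2\lambda^2-\lambda)\langle\mathcal M\rangle}\big)^{1/2}.$$

Let $b_i=\sup_{r\le h}\|\mathsf B_{ih+r}-\mathsf B_{ih}\|$. On the $i$-th step, Grönwall's lemma gives $\|Y_r-Y_{ih}\|\le e\big(h\kappa\sqrt{\Phi(Y_{ih})}+\sqrt2b_i\big)$. Hence

$$\langle\mathcal M\rangle\le C\kappa^4h^3\sum_{i<N}\Phi(Y_{ih})+C\kappa^2h\sum_{i<N}b_i^2 .$$

Separate the two sums by Cauchy–Schwarz. For the first, apply Hölder's inequality with $N$ factors and then (12). For the second, use independence and the Brownian estimate above. Both steps are allowed because (4) makes $\kappa^4h^3N$ and $\kappa^2h^2$ small. We obtain

$$\bar{\mathrm R}_{32}(\bar Q^j(x,\cdot),P_{jh}(x,\cdot))\le C\big(\kappa^5h^2\Phi(x)+\kappa^2hd\big)\log H. \tag{14}$$

**Gradient noise.** After standardizing the Gaussian, the density of $Q(x,\cdot)$ with respect to $\bar Q(x,\cdot)$ is

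$$A(\xi)=\mathbb E_\zeta e^{\zeta\cdot\xi-\|\zeta\|^2/2},\qquad\mathbb E\zeta=0,\qquad\|\zeta\|\le a:=g\sqrt{h/2}\le1 .$$

For fixed $\zeta$, a one-dimensional Taylor estimate bounds the Gaussian $L^4$ norm of $e^{\zeta\cdot\xi-\|\zeta\|^2/2}-1-\zeta\cdot\xi$ by $Ca^2$. Minkowski's inequality then gives $\|A-1\|_4\le Ca^2$.

For $\lambda\in\{32,-31\}$, Jensen's inequality gives $\mathbb EA^{2\lambda-4}\le C$, and Taylor's formula gives

$$A^\lambda\le1+\lambda(A-1)+C(A-1)^2(1+A^{\lambda-2}).$$

Thus $\mathbb EA^\lambda\le1+Ca^4$, uniformly in $x$. Adding over the steps,

$$\bar{\mathrm R}_{32}(Q^j(x,\cdot),\bar Q^j(x,\cdot))\le Chg^4\log H. \tag{15}$$

**Combination.** Put $\Psi(x)=1+\|x\|^2/(\kappa D)$. By (4), the right-hand sides of (13)–(15) are all at most $C\Psi(x)/C_0$. By (10), there is $\epsilon=C/C_0$ such that

$$\bar{\mathrm R}_{16}(Q^j(x,\cdot),P_{jh}(x,\cdot))\le\epsilon\Psi(x)\quad(j\le N),\qquad\bar{\mathrm R}_8(Q^N(x,\cdot),\pi)\le\epsilon\Psi(x). \tag{16}$$

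### A.4 Uniform moments and finalizing the proof

We claim that there is a universal $c_*>0$ such that, whenever $\epsilon\le c_*$,

$$m_t:=\mathbb Ee^{c_*\Psi(X_t)}\le C\qquad\text{for all }t. \tag{17}$$

For $t\le N$, Cauchy–Schwarz, the first bound in (16), and (12) give

$$\mathbb E_xe^{c_*\Psi(X_t)}\le e^{\epsilon\Psi(x)/2}\big(\mathbb E_xe^{2c_*\Psi(Y_{th})}\big)^{1/2}\le Ce^{Cc_*\|x\|^2/D}.$$

A Gaussian vector with $\mathbb E\|X_0\|^2\le D$ satisfies $\mathbb Ee^{\|X_0\|^2/(4D)}\le e^{1/2}$. Hence (17) holds for $t\le N$ if $c_*$ is small. The second bound in (16) similarly gives

$$m_{t+N}\le\pi(e^{2c_*\Psi})^{1/2}\,\mathbb Ee^{\epsilon\Psi(X_t)/2}\le C\,m_t^{1/2},$$

and (17) follows by induction.

By (10) and (16), $\mathrm R_4(Q^N(x,\cdot)|Q^N(x',\cdot))\le\frac32\epsilon(\Psi(x)+\Psi(x'))$. Convexity in the second argument and Jensen's inequality now give

$$\int\varrho^4\,\mathrm d(\gamma_t\otimes\gamma_{t+N})=\int e^{3\mathrm R_4(Q^N(x,\cdot)|\gamma_tQ^N)}\mathrm d\gamma_t(x)\le\big(\mathbb Ee^{5\epsilon\Psi(X_t)}\big)^2\le C^{10\epsilon/c_*},$$

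provided that $5\epsilon\le c_*$. For large $C_0$, the last expression is at most $1+3^{-4}$. Finally, $\varrho$ has mean one and

$$\varrho^4-1-4(\varrho-1)=(\varrho-1)^2(\varrho^2+2\varrho+3)\ge(\varrho-1)^4 .$$

Therefore $\|\varrho-1\|_4\le1/3$. ∎

## B Proofs of the generalization bounds

*Proof of Corollary 1.* Fix $S$. Apply Theorem 1 with the exact-gradient population chain as the reference and SGLD on $S$ as the perturbed chain. Convexity of the KL divergence and the formula for Gaussians give $\mathbb E_S\Delta_t\le\beta\eta V_t/4$. Since $\gamma_T$ does not depend on $S$, we have $I(W_T;S)\le\mathbb E_S\mathrm{KL}(P_{W_T|S}|\gamma_T)$.

The first inequality in (6) now gives the information bound. Its weights sum to at most $\frac32(T\wedge N)$, so (2) gives the bound on $|\mathrm{gen}|$. ∎

*Proof of Corollary 2.* Let $S$ and $S'$ differ at index $i$. Put $p=k/n$ and $a^2=\beta\eta G^2/(2k^2)$. By (7), $a^2\le1/2$. If $p\ge1/2$, convexity bounds the one-step KL divergence by $pa^2/2\le p^2a^2$.

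If $p<1/2$, draw a uniform batch avoiding $i$ and mark one of its elements uniformly. Replacing the marked element by $i$ with probability $p$ produces a uniform batch. Given the first batch and the mark, the two kernels are $(1-p)\nu_0+p\nu_1$ and $(1-p)\nu_0+p\nu_2$. Here the $\nu_j$ are Gaussians with a common covariance whose means are within $a$ standard deviations of each other. Their KL divergence is at most their $\chi^2$ divergence, which is at most

$$2p^2\int\frac{(\nu_1-\nu_2)^2}{\nu_0}\le8p^2(e^{a^2}-1)\le12p^2a^2 .$$

By joint convexity, $\Delta_t\le6\beta\eta G^2/n^2$ in both cases. The first claim follows from (6).

If $S'$ is obtained by resampling $Z_i$, joint convexity also gives $I(W_T;Z_i)\le\mathbb E\,\mathrm{KL}(P_{W_T|S}|P_{W_T|S'})$. The second bound in (2) completes the proof. ∎

## C Proofs of the lower bounds

Throughout this appendix, $\beta=1$ and $\mathcal N$ is the standard Gaussian measure. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3/2]$ and $0$ on $[2,\infty)$.

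### C.1 Perturbations in the tail

**Lemma 3.** *Let $J$ be smooth and supported in a set $A$. Suppose that $|J|\le b^2$, $\|\nabla J\|\le b$, $b\ge1$, and $\mathcal N(A)\le e^{-b^2/\delta^2}$. If $\delta$ is smaller than a universal constant, then $\pi\propto e^{-J}\mathcal N$ satisfies $c(\pi)\le\frac12+C\delta$, and its mean has norm at most $1$.*

*Proof.* The claim about the mean follows from $\|e^{-J}-1\|_{L^2(\mathcal N)}\le e^{b^2}\mathcal N(A)^{1/2}$.

For the LSI, it suffices to prove $\mathrm{Ent}_\pi(\phi^2)\le(2+C\delta)\int\|\nabla\phi\|^2\mathrm d\pi$ for smooth, bounded, Lipschitz $\phi>0$. Put

$$v=\phi-1,\qquad u=ve^{-J/2},\qquad Z=\int e^{-J}\mathrm d\mathcal N,\qquad \mathcal E=\int\|\nabla u\|^2\mathrm d\mathcal N .$$

We may multiply $\phi$ by any positive constant. As that constant ranges from $0$ to $\infty$, the integral $\int(1+u)^2\mathrm d\mathcal N$ passes continuously from a value at most $e^{b^2}\mathcal N(A)<1$ to infinity. We choose the constant so that this integral equals $1$.

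Since $1+u\ge1-e^{-J/2}$, the mean $\bar u=\int(1+u)\,\mathrm d\mathcal N$ is at least $-1/2$. The Gaussian Poincaré inequality gives

$$\int u^2\mathrm d\mathcal N=2(1-\bar u)\le4(1-\bar u^2)\le4\mathcal E .$$

The variational formula for entropy and the Gaussian LSI then give

$$\frac{b^2}{\delta^2}\int_Au^2\mathrm d\mathcal N\le\mathrm{Ent}_{\mathcal N}(u^2)+\log2\int u^2\mathrm d\mathcal N\le5\mathcal E. \tag{18}$$

Let $\Theta(v)=(1+v)^2\log(1+v)^2-(1+v)^2+1$. Its behavior at $0$ and at infinity shows that $|\Theta(v)-v^2\log_+v^2|\le Cv^2$ on $\mathbb R$. Hence $e^{-J}\Theta(v)\le\Theta(u)+Cb^2u^2\mathbf 1_A$. By (18),

$$Z\,\mathrm{Ent}_\pi(\phi^2)\le\int e^{-J}\Theta(v)\,\mathrm d\mathcal N\le\mathrm{Ent}_{\mathcal N}((1+u)^2)+C\delta^2\mathcal E\le(2+C\delta^2)\mathcal E .$$

Finally, $\nabla u=e^{-J/2}\nabla\phi-\frac12u\nabla J$. Another use of (18) gives $(1-2\delta)^2\mathcal E\le Z\int\|\nabla\phi\|^2\mathrm d\pi$, which completes the proof. ∎

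### C.2 Simulating a time-dependent potential

In Appendices C.2–C.4, we let $d\to\infty$, and constants may depend on fixed parameters. Write $w=(x,y,y')$, where $x\in\mathbb R$ and $y$ has fixed dimension. The initial law is $\mathcal N(\sqrt d\,e_1,\mathbf I_d)$.

Let $R$ be a fixed positive power of $d$, and let $r_*>0$ satisfy $\sqrt d\,e^{-r_*}\ge cR^5$. Let $U(r,y)$ be smooth. Suppose that, for a fixed $\Lambda\ge1$ and $i=0,1,2$,

$$\|\nabla_y^2U\|\le\Lambda+o(1),\qquad|\partial_r^iU|\le C(\|y\|^2+R),\qquad\|\nabla_y\partial_r^iU\|\le C(\|y\|+R). \tag{19}$$

Let $\zeta$ be a smooth cutoff with values in $[0,1]$ and bounded first and second derivatives, equal to $1$ on $[-1,r_*+1]$ and supported in $[-2,r_*+2]$. For $x>0$, put $\mathsf r(x)=\log(\sqrt d/x)$ and

$$J(w)=\zeta(\mathsf r(x))\;\chi\Big(\frac{\log\|y\|}{\log R}\Big)\Big(U(\mathsf r(x),y)-\tfrac12\|y\|^2\Big).$$

Set $J=0$ for $x\le0$, and let $F=\frac12\|w\|^2+J$.

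**Lemma 4.** *The function $F$ satisfies $\nabla F\cdot w\ge\|w\|^2/2$ and Assumptions 1–4, with $M=\Lambda+o(1)$, $c_{\mathrm{LS}}=\frac12+o(1)$ and $D=4d$. Outside an event of probability $Ce^{-c\log^3d}$, its Langevin diffusion satisfies*

$$\nabla_yF(w_r)=\nabla_yU(r,y_r)+O(R^{-3})$$

*whenever $r\le r_*$ and $\|y_r\|\le R^{3/2}$. This remains true if an extra drift is added to $y$.*

*Proof.* On the support of $J$ we have $x\ge cR^5$ and $\|y\|\le R^2$. Thus $|J|\le CR^4$ and $\|\nabla J\|\le CR^2$, which gives dissipativity. The support has Gaussian measure at most $e^{-cR^{10}}$, so Lemma 3 gives the claims about $c_{\mathrm{LS}}$ and $D$.

Each derivative in $x$ contributes a factor $O(R^{-5})$. Hence $|\partial_xJ|\le C/R$, and all second derivatives of $J$ involving $x$ are $o(1)$.

For $i=1,2$, the $i$-th derivative of the cutoff in $y$ is $O(\|y\|^{-i}/\log R)$ and is supported in $\{\|y\|\ge R^{3/2}\}$. Therefore $\nabla_y^2F$ is, up to $o(1)$, a convex combination of the identity and $\nabla_y^2U$. This proves the smoothness bound.

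Whatever the motion of $y$, we have $x_r=\sqrt d\,e^{-r}+O_r+O(1/R)$, where $O_r$ is a stationary Ornstein–Uhlenbeck process. Outside an event of the stated probability, $\sup_{r\le r_*}|O_r|\le\log^2d$. Then $|\mathsf r(x_r)-r|\le CR^{-5}\log^2d$, and (19) gives the last claim. ∎

For fixed $d$, the iterate with index $\lfloor r_*/\eta\rfloor$ converges in law to $w_{r_*}$ as $\eta\to0$, because the drift is Lipschitz. We use this to pass from the diffusion to SGLD.

### C.3 Proof of Theorem 3

**Parameters.** Fix $\Lambda\in(1,\kappa)$ and an integer $m$ such that $\Lambda m/(m+5\Lambda)>\kappa-\varepsilon$. Define $R,a,K,r_*$ by

$$\sqrt d=R^{m/\Lambda+5},\qquad a=\log^3d,\qquad K=\lfloor R/a^3\rfloor,\qquad r_*=m(\Lambda^{-1}\log R+2).$$

Then $\sqrt d\,e^{-r_*}=e^{-2m}R^5$ and $r_*\le\log d$. Take $y=(y_1,\dots,y_m)\in\mathbb C^m$, and write $\theta_j=\arg y_j$ and $\theta_0=0$.

**The potential.** Choose smooth nonnegative functions $\omega_1,\alpha_1,\dots,\omega_m,\alpha_m$ supported in successive subintervals of $[0,r_*]$, in this order. We require that they and their first two derivatives be bounded independently of $d$, and that

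$$\int\omega_j=1,\qquad\alpha_j\le1,\qquad\Lambda\int\alpha_j=\log R .$$

Put $q_0=1$ and $q_j=1-\chi(4|y_j|/(aR))$ for $j\ge1$. Define

$$\Gamma_j(y)=q_{j-1}\,\chi(|y_j|/a^2)\,\mathrm{Re}\big(\bar y_je^{\mathrm iK\theta_{j-1}}\big),$$

$$U(r,y)=-\sum_{j=1}^m\Big(\frac\Lambda2\alpha_j(r)|y_j|^2+a\,\omega_j(r)\Gamma_j(y)\Big).$$

The pulse $\omega_j$ pushes $y_j$ in the direction $K\theta_{j-1}$, and $\alpha_j$ then expands $y_j$ by the factor $R$.

The function $\Gamma_j$ is smooth, with $|\Gamma_j|\le2a^2$. Each derivative in $y_j$ multiplies this bound by $O(a^{-2})$. Each derivative in $y_{j-1}$ multiplies it by $O(K/(aR))=O(a^{-4})$. Hence

$$\|\nabla_{y_j}\Gamma_j\|\le C,\qquad a\|\nabla_{y_{j-1}}\Gamma_j\|\le C/a,\qquad a\|\nabla^2\Gamma_j\|\le C/a .$$

Thus (19) holds. Let $F$ be given by Lemma 4. Then $2Mc_{\mathrm{LS}}=\Lambda+o(1)\le\kappa$.

**The trajectory.** Let $\mathsf B_j$ be the planar Brownian motion driving $y_j$, and put

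$$A_j(r)=\exp\Big(\Lambda\int_0^r\alpha_j\Big)\in[1,R],\qquad\Xi_j(r)=y_j(0)+\sqrt2\int_0^r\frac{\mathrm d\mathsf B_j}{A_j}.$$

Let $E$ be the event that the conclusion of Lemma 4 holds and that all $|\mathsf B_j|$ and $|\Xi_j|$ stay below $\log^2d$ on $[0,r_*]$. These processes are Gaussian martingales of variance $O(\log d)$, so $\mathbb P(E^c)\le Ce^{-c\log^3d}$.

On $E$, and as long as $\|y\|\le R^{3/2}$,

$$\mathrm dy_j=\big(\Lambda\alpha_jy_j+a\omega_j\nabla_{y_j}\Gamma_j+O(1/a)\big)\mathrm dr+\sqrt2\,\mathrm d\mathsf B_j .$$

Since $A_j=1$ on the support of $\omega_j$ and $r_*/a\to0$, variation of constants gives

$$\frac{y_j(r)}{A_j(r)}=a\int_0^r\omega_j\nabla_{y_j}\Gamma_j+\Xi_j(r)+o(1). \tag{20}$$

In particular $\|y\|\le CaR<R^{3/2}$, so (20) holds on all of $[0,r_*]$. After the support of $\alpha_j$, the drift of $y_j$ is $O(1/a)$, so $y_j$ moves by only $O(\log^2d)$ in the remaining time.

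We show by induction on $j$ that, on $E$,

$$y_j(r_*)=aR\big(e^{\mathrm iK\theta_{j-1}(r_*)}+o(1)\big). \tag{21}$$

On the support of $\omega_j$, (20) gives $|y_j|\le Ca$. If $j\ge2$, the induction hypothesis and the bound on later motion give, on the same interval,

$$|y_{j-1}|=(1+o(1))aR,\qquad K|\theta_{j-1}(r)-\theta_{j-1}(r_*)|\le\frac{CK\log^2d}{aR}=o(1).$$

Both cutoffs in $\Gamma_j$ are therefore locally equal to $1$, and $\nabla_{y_j}\Gamma_j=e^{\mathrm iK\theta_{j-1}(r_*)}+o(1)$. Substituting into (20) proves (21). For $j=1$ this gradient equals $1$ exactly, so

$$y_1(r_*)=R\big(a+\Xi_1(r_*)+o(1)\big). \tag{22}$$

**The test function.** Let $p$ be smooth and $2\pi$-periodic, with $p(\theta)=\theta$ on $[-1,1]$. Define

$$\varphi(y)=q_1\cdots q_m\sum_{j=1}^mK^{1-j}\,p(\theta_j-K\theta_{j-1}).$$

This function is smooth, and $|\varphi|+\|\nabla\varphi\|\le C$ everywhere. On $E$, (21) shows that near $y(r_*)$ every $q_j$ equals $1$ and every argument of $p$ is $o(1)$ modulo $2\pi$. The gradient therefore telescopes:

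$$\nabla\varphi=\sum_{j=1}^mK^{1-j}(\nabla\theta_j-K\nabla\theta_{j-1})=K^{1-m}\nabla\theta_m .$$

Since $\|\nabla\theta_m\|=1/|y_m|\le1/K$, we get

$$\mathbb E\|\nabla\varphi(y(r_*))\|^2\le K^{-2m}+C\,\mathbb P(E^c)\le2K^{-2m}.$$

On $E$ we also have $\varphi=p(\theta_1)+O(1/K)$. The variable $\mathrm{Im}\,\Xi_1(r_*)$ is a centered Gaussian with variance at least $1$. By (22), each of the events $\{\varphi\ge1/(2a)\}$ and $\{\varphi\le-1/(2a)\}$ has probability at least $1/10$. Hence $\mathrm{Var}\,\varphi(y(r_*))\ge c/a^2$, and

$$\frac{\mathrm{Var}\,\varphi}{2\,\mathbb E\|\nabla\varphi\|^2}\ge\frac{cK^{2m}}{a^2}=d^{\Lambda m/(m+5\Lambda)-o(1)}\ge2d^{\kappa-\varepsilon}.$$

Both $\varphi$ and $\nabla\varphi$ are bounded and continuous. For all small $\eta$, the corresponding ratio under $\gamma_{\lfloor r_*/\eta\rfloor}$ is therefore at least $d^{\kappa-\varepsilon}$. The Poincaré inequality completes the proof. ∎

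### C.4 Proof of Proposition 1

Apply Lemma 4 with $y\in\mathbb R$, $U=0$, $\Lambda=1$, $R=d^{1/12}$ and $r_*=\log R$. Let $f(w,z)=F(w)-zy$ and $Z\sim\mathcal N(0,n/r_*)$. Then $F_\mu=F$, the sample mean $\bar Z$ has variance $1/r_*$, and $V_\nabla=1/r_*=12/\log d$.

By Lemma 4, with probability $1-o(1)$ the diffusion for $F_S$ satisfies

$$y_{r_*}=y_0+r_*\bar Z+\sqrt2\,\mathsf B_{r_*}+o(1).$$

Hence $(\sqrt{r_*}\bar Z,\;y_{r_*}/\sqrt{r_*})$ converges in law to $(\xi,\xi+\sqrt2\xi')$, where $\xi,\xi'$ are independent standard Gaussians. The mutual information of this limit is $\frac12\log\frac32>\frac16$.

Mutual information is lower semicontinuous under weak convergence. Taking $d$ large and then $\eta$ small, we obtain $I(W_T;S)\ge\frac16=\frac1{72}V_\nabla\log d$ at $T=\lfloor r_*/\eta\rfloor$. ∎

### C.5 Proof of Proposition 2

Write $w=(u,y)\in\mathbb R^{d-1}\times\mathbb R$. Let $s^2=(1-\eta/2)^{-1}$, which is the stationary variance of (1) for the potential $\frac12\|w\|^2$. Take $W_0\sim\mathcal N(0,s^2\mathbf I_d)$, and put

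$$\ell=\tfrac14(s-1)\sqrt{d-1}\ge\tfrac1{16}\eta\sqrt{d-1}.$$

For a small universal $\delta>0$, let $F=\frac12\|w\|^2+J$, where

$$J(u,y)=-y^2\,\chi\Big(\frac{|y|}{\delta\ell}\Big)\,\chi\Big(\frac{\big|\|u\|-s\sqrt{d-1}\big|}{\ell}\Big).$$

Then $|J|\le4\delta^2\ell^2$, $\|\nabla J\|\le C\delta\ell\le\ell/2$, and $\|\nabla^2J\|\le C$. The support of $J$ lies in $\{\|u\|\ge\sqrt{d-1}+2\ell\}$, which has Gaussian measure at most $e^{-2\ell^2}$. Thus $F$ is dissipative and $M$-smooth for a universal $M$. By Lemma 3 we may take $c_{\mathrm{LS}}=1$ and $D=4d$.

Couple $u_t$ with the stationary Gaussian chain that has $J=0$, the same initial point, and the same noise. Their distance never exceeds $\sup\|\nabla J\|\le\ell/2$. By Gaussian concentration, at each time the cutoff in $u$ equals $1$ except with probability $2e^{-c\ell^2}$.

When that cutoff equals $1$ and $|y_t|\le\delta\ell$, we have $y_{t+1}=(1+\eta)y_t+\sqrt{2\eta}\,\xi$, so

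$$\mathbb E\big[e^{-y_{t+1}^2/2}\,\big|\,W_t\big]=\frac{1}{\sqrt{1+2\eta}}\exp\Big(-\frac{(1+\eta)^2y_t^2}{2(1+2\eta)}\Big)\le\Big(1-\frac\eta2\Big)e^{-y_t^2/2}.$$

Suppose instead that $|y_t|>\delta\ell$. Since $|\partial_yF|\le M|y|$ and we may assume $\eta M\le1/2$, the conditional mean of $y_{t+1}$ has modulus at least $\delta\ell/2$. The same conditional expectation is then at most $e^{-\delta^2\ell^2/16}$.

Therefore $e_t=\mathbb Ee^{-y_t^2/2}$ satisfies

$$e_{t+1}\le(1-\eta/2)e_t+3e^{-c\eta^2d},\qquad\limsup_te_t\le6\eta^{-1}e^{-c\eta^2d}.$$

The assumed lower bound on $\eta$ absorbs the prefactor into the exponent.

Take $\varphi(y)=\int_0^ye^{-v^2/4}\mathrm dv$, so that $\mathbb E\varphi'(y_t)^2=e_t$. The law of $y_t$ is symmetric and $\mathbb P(|y_t|\le1)\le2e_t$. Hence $\mathrm{Var}\,\varphi(y_t)\ge\varphi(1)^2/2$ for large $t$. After decreasing $c$, the Poincaré inequality gives $c(\gamma_t)\ge e^{c\eta^2d}$. The chain has bounded second moments and positive transition densities, so it converges to a stationary law, and both estimates pass to the limit. ∎
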